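# How Good Can a Two-Party Election Game Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which winning odds serve the people best in the two-party election game of Lin, Lu and Chen. We assume throughout that utilities are nonnegative and that the game is egoistic. The linear link, softmax and hardmax models guarantee pure Nash equilibria, and each has price of anarchy 2.

We introduce the *stake model*, in which a party's odds are proportional to how much its supporters would lose by its defeat. The game then has an exact potential, hence a pure Nash equilibrium, and its price of anarchy is exactly 3/2. In fact, every coarse correlated equilibrium is within a factor 3/2 of the best candidate of either party, and no rule guarantees a smaller factor. If the odds may depend only on the nominees' total utilities, as in the earlier models, the best possible factor is exactly $1+1/\sqrt3\approx1.577$. For $k$ parties and unrestricted rules, it is exactly $k-1+1/k$. These last two results concern coarse correlated equilibria and do not assert that pure equilibria exist.

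**Keywords:** Two-party election game; potential game; price of anarchy; distortion; egoism

## 1 Introduction

An election chooses between two nominees, but it also determines whom the parties find it worthwhile to nominate. An electorate that always elects the better nominee does the first task perfectly and may do the second badly. A party that is slightly ahead is then sure to win, and it has no reason to offer anything to the other side. An electorate that tosses a coin gives no such reason either.

Lin, Lu and Chen [1] introduced a game in which this effect can be measured. Each of two parties nominates one of its candidates, each candidate brings some utility to each camp of supporters, and the winner is random. A party maximizes the expected utility of its own camp. The game is *egoistic* if each camp prefers all of its own candidates to all of the other party's. For egoistic games, pure Nash equilibria exist under the linear link, softmax and hardmax rules, and the price of anarchy is exactly 2 in all three cases [1, 2].

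In this paper, we treat the winning odds as the unknown. Is the factor 2 inherent in having self-interested parties control the nominations? If not, what is the best factor, and can it be reached while keeping pure equilibria?

### 1.1 Our Results

The price of anarchy compares an equilibrium with the best pair of nominees, whose welfare itself depends on the rule. To compare different rules, we use the social utility of the best candidate as a common benchmark. We call the worst ratio over coarse correlated equilibria the *distortion*. It is an upper bound on the price of anarchy. For egoistic games with nonnegative utilities, we prove the following.

- **The optimal distortion is 3/2, and it is compatible with pure equilibria.** The stake model always gives an exact potential game (Theorem 1), and its distortion and price of anarchy are 3/2 (Theorems 3 and 4). No rule has smaller distortion, and no continuous order-preserving rule has a smaller price of anarchy (Theorem 4).
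- **The potential singles out the stake model.** Among rules that respect unanimity of the two camps, no other rule always gives an exact potential game (Theorem 2).
- **Total utilities are not enough to reach 3/2.** Among rules that see only the nominees' social utilities, the optimal distortion is $1+1/\sqrt3$. An explicit continuous, monotone and symmetric rule attains it (Theorems 5 and 6).
- **For $k$ parties, the optimal distortion is $k-1+1/k$** (Theorem 7). A second rule guarantees pure equilibria and has distortion below $k-1/3$ (Theorem 8).

The stake model lies outside the class of rules in [1], because it looks at how a nominee's utility is divided between the camps. The third result answers our question within that class, and it shows that leaving the class is necessary for distortion 3/2.

### 1.2 Related work

*Election games.* For egoistic games, Lin et al. [1] bounded the pure price of anarchy by 2 in the linear link and Bradley–Terry models and by $1+e$ in the softmax model. They also showed that the Bradley–Terry model may have no pure equilibrium, and they left mixed equilibria for future work. Lin, Lu, Chen and Hung [2] proved the upper bound $k$ for $k$ parties under cross-monotone order-preserving rules. They showed that it is tight for hardmax, where the better nominee always wins, and that softmax may have no pure equilibrium with three parties. A variant with continuous policies appears in [3]. These papers do not optimize over rules.

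*Stakes and equal losses.* Winning odds proportional to valuations arise at the equilibrium of a Tullock lottery contest [4]. Epstein and Nitzan [5] and Münster [6] let two groups choose proposals before such a contest. Their payoffs include the cost of effort, so their games differ from ours. Brighouse and Fleurbaey [7] argue that power should be proportional to stakes. Our lottery is also an instance of the compromise solutions of Yu [8] and the equal-loss principle of Chun [9]. The formula is therefore not new. Our contribution is its effect on nominations and its optimality.

*Potentials and distortion.* Exact potential games are due to Monderer and Shapley [10], and a link between equal-difference conditions and potentials is familiar from Hart and Mas-Colell [11]. Our upper bounds use one fixed deviation, so they extend to coarse correlated equilibria for the same reason as Roughgarden's smoothness bounds [12]. The term distortion is borrowed from Procaccia and Rosenschein [13]. In their setting the loss comes from ordinal ballots, whereas here it comes from strategic nomination and from the lottery.

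## 2 Preliminaries

Party $A$ has candidates $A_1,\dots,A_m$, and party $B$ has candidates $B_1,\dots,B_n$. A candidate $C$ brings utilities $u_A(C),u_B(C)\ge0$ to the two camps and has *social utility* $u(C)=u_A(C)+u_B(C)$. All games in this paper are *egoistic*:
$$u_A(A_i)>u_A(B_j)\quad\text{and}\quad u_B(B_j)>u_B(A_i)\qquad\text{for all }i,j.$$

We write a candidate as a pair, listing the utility for its own camp first. In a state $(i,j)$, we put
$$A_i=(x,x'),\qquad B_j=(y,y'),\qquad s=x+x',\qquad t=y+y'.$$
The *stakes* of the two camps are
$$\alpha=x-y'>0,\qquad \beta=y-x'>0.$$
Note that $s,t>0$ and $\alpha-\beta=s-t$.

Unlike [1], we put no cap on utilities and allow a party to have a single candidate. This does not affect our lower bounds, since their unit of utility is arbitrary and a single candidate can be duplicated.

### 2.1 Rules and Equilibria

A *rule* is any function that assigns to each $(x,x',y,y')$ with positive stakes the probability $p\in[0,1]$ that $A$ wins. The payoffs and the social welfare are
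$$a_{i,j}=x-(1-p)\alpha,\qquad b_{i,j}=y-p\beta,\qquad SU_{i,j}=a_{i,j}+b_{i,j}=ps+(1-p)t. \tag{1}$$

**Definition 1.** A rule is

- *aggregate* if $p$ depends only on $(s,t)$;
- *order-preserving* if $p\ge1/2$ whenever $s>t$, and $p\le1/2$ whenever $s<t$;
- *unanimous* if $p\to1$ as the utilities approach any point with $\alpha>0=\beta$, and $p\to0$ as they approach any point with $\beta>0=\alpha$.

Unanimity says that when one camp becomes indifferent, the other gets its way.

A *pure Nash equilibrium* (PNE) is a state in which neither party gains by changing its nominee. A *coarse correlated equilibrium* (CCE) is a distribution over states $(i,j)$ such that
$$\mathbb E[a_{i,j}]\ge\mathbb E[a_{i',j}]\quad\text{and}\quad\mathbb E[b_{i,j}]\ge\mathbb E[b_{i,j'}]\qquad\text{for all fixed } i',j'.$$
Every pure or mixed Nash equilibrium is a CCE, so a CCE always exists.

**Definition 2.** Let $U$ be the largest social utility of a candidate of either party. The *distortion* and the *price of anarchy* (PoA) of a rule are the suprema of
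$$\frac{U}{\mathbb E[SU_{i,j}]}\qquad\text{and}\qquad\frac{\max_{i',j'}SU_{i',j'}}{\mathbb E[SU_{i,j}]},$$
respectively, over all egoistic games and all their CCEs.

By (1), the PoA is at most the distortion. Each of our lower bound examples has a unique CCE, which is a PNE. Those bounds therefore also hold for pure equilibria, and even for the best equilibrium.

### 2.2 Two Models

**Stake model.** Let
$$p:=\frac{\alpha}{\alpha+\beta}=\frac{1+(s-t)/(\alpha+\beta)}{2}.$$
The first expression is the Bradley–Terry formula applied to the stakes. The second is the linear link formula with its fixed normalizing constant replaced by $\alpha+\beta$.

The rule is continuous, order-preserving and unanimous, and a nominee's odds increase with each of its two utilities. If every voter weakly prefers their own party's nominee, the rule amounts to drawing one decisive voter with probability proportional to that voter's utility difference between the nominees.

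**Relative-lead model.** Let $c=3(\sqrt3-1)/4$ and $\kappa=2c+1$, so that $0.5<c<0.55$ and $2<\kappa<3$. For $z\ge0$, let
$$g(z)=\max\{2-\kappa z,\ \sqrt3-z,\ 1\}.$$
Define
$$p(s,t):=\frac1{g((s-t)/t)}\quad\text{if }s\ge t,\qquad p(s,t):=1-p(t,s)\quad\text{if }s<t.$$
This rule is aggregate. Since $g$ is continuous and nonincreasing with $g(0)=2$, the rule is continuous, symmetric between the parties, and nondecreasing in $s$.

## 3 Equilibrium Analysis

A function $\Phi$ on states is an *exact potential* if $\Phi_{i,j}-a_{i,j}$ depends only on $j$ and $\Phi_{i,j}-b_{i,j}$ depends only on $i$. A unilateral deviation then changes $\Phi$ by exactly the deviator's gain.

### 3.1 Existence of PNE in the Stake Model

In the stake model, the two camps have the same expected loss relative to their own nominees:
$$(1-p)\alpha=p\beta=L,\qquad\text{where } L:=\frac{\alpha\beta}{\alpha+\beta}.$$

**Theorem 1.** *In the stake model, every egoistic game has the exact potential $\Phi_{i,j}=x+y-L$. Hence a PNE exists, and every maximal sequence of improving deviations ends at one.*

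*Proof.* By (1), $a_{i,j}=x-L$ and $b_{i,j}=y-L$. Thus $\Phi_{i,j}-a_{i,j}=u_B(B_j)$ and $\Phi_{i,j}-b_{i,j}=u_A(A_i)$. Each improving deviation increases $\Phi$, and there are finitely many states. ∎

### 3.2 Uniqueness of the Stake Model

**Theorem 2.** *The stake model is the only unanimous rule under which every egoistic game with $m=n=2$ has an exact potential.*

*Proof.* Take such a rule, and fix $A_1=(x,x')$ and $B_1=(y,y')$ with positive stakes. For $0<\epsilon<\min\{x,y\}$, add the candidates
$$A_2=(x,\,y-\epsilon),\qquad B_2=(y,\,x-\epsilon).$$
The resulting game is egoistic. In each state, let
$$D_{i,j}=a_{i,j}-b_{i,j}-(x-y)=p\beta-(1-p)\alpha,$$
where $p,\alpha,\beta$ are those of the state. Since the game has an exact potential, $a_{i,j}-b_{i,j}$ is a function of $i$ plus a function of $j$. Hence
$$D_{1,1}=D_{2,1}+D_{1,2}-D_{2,2}.$$

Now let $\epsilon\to0$.

- In state $(2,1)$, $\beta=\epsilon$ and $\alpha$ is fixed. Unanimity gives $p\to1$, so $D_{2,1}\to0$.
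- In state $(1,2)$, $\alpha=\epsilon$ and $\beta$ is fixed. Unanimity gives $p\to0$, so $D_{1,2}\to0$.
- In state $(2,2)$, both stakes equal $\epsilon$, so $|D_{2,2}|\le\epsilon$.

As $D_{1,1}$ does not depend on $\epsilon$, it is zero. This means that $p=\alpha/(\alpha+\beta)$ in state $(1,1)$. ∎

## 4 Price of Anarchy and Distortion

For each model, we first prove an upper bound and then give examples that match it for a whole class of rules.

### 4.1 Stake Model

The potential exceeds the social utility of both nominees, yet it is never far above the welfare.

**Lemma 1.** *In every state of an egoistic game in the stake model,*
$$\max\{s,t\}\le\Phi_{i,j}\le\tfrac32\,SU_{i,j}\qquad\text{and}\qquad SU_{i,j}\ge\tfrac12(x+y).$$

*Proof.* We have $\Phi_{i,j}-s=\beta-L\ge0$ and $\Phi_{i,j}-t=\alpha-L\ge0$. Nonnegativity of the utilities and the AM–GM inequality give
$$x+y\ge\alpha+\beta\ge4L.$$
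Therefore $SU_{i,j}=x+y-2L\ge(x+y)/2\ge2L$, and so $\Phi_{i,j}=SU_{i,j}+L\le\frac32SU_{i,j}$. ∎

**Theorem 3.** *In the stake model, every CCE of an egoistic game has expected social welfare at least $2U/3$.*

*Proof.* By symmetry, assume that $U=u(A_{i^*})$. Party $A$ does not gain by deviating to $i^*$. By Theorem 1 and Lemma 1,
$$\tfrac32\,\mathbb E[SU_{i,j}]\ge\mathbb E[\Phi_{i,j}]\ge\mathbb E[\Phi_{i^*,j}]\ge U.\qquad∎$$

The parties need not reach an equilibrium for this guarantee to apply.

**Corollary 1.** *Consider any sequence of improving deviations in an egoistic game in the stake model. Once each party has played a best response at least once, the welfare is at least $2U/3$ and remains so.*

*Proof.* When the party with the best candidate plays a best response, Lemma 1 gives $\Phi\ge U$. Afterwards $\Phi$ only increases, and $SU\ge\frac23\Phi$ in every state. ∎

#### A Tight Example

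**Theorem 4.** *Every rule has distortion at least $3/2$. Every continuous order-preserving rule has PoA at least $3/2$. In particular, both quantities equal $3/2$ in the stake model.*

*Proof.* Let $A_1=(1,0)$ and $B_1=(1,0)$. One of them, say $A_1$, beats the other with probability at least $1/2$. Then $a_{1,1}\ge1/2$ and $SU_{1,1}=1$. For $0<\epsilon<1/2$ and $x\in(0,1]$, consider the following egoistic game.

| Candidate | $u_A$ | $u_B$ |
|---|---|---|
| $A_1$ | $1$ | $0$ |
| $A_2$ | $x$ | $1-\epsilon$ |
| $B_1$ | $0$ | $1$ |

Whenever $a_{2,1}<1/2$, the only CCE is the state $(1,1)$.

For the first claim, take $x=1/2-\epsilon$. Then $a_{2,1}\le x<1/2$ and $U\ge3/2-2\epsilon$.

For the second claim, note that $a_{2,1}=px$ is continuous in $x$ and tends to 0 as $x\to0$. It is at least $1/2$ at $x=1$, because the rule is order-preserving. Choose $x$ such that $a_{2,1}=1/2-\epsilon$. Since $b_{2,1}\ge1-\epsilon$, we have $SU_{2,1}\ge3/2-2\epsilon$.

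Letting $\epsilon\to0$ proves both claims. ∎

### 4.2 Relative-Lead Model

We now turn to aggregate rules. For the relative-lead model, write
$$W(s,t)=t+p(s,t)(s-t),\qquad \theta=1-\frac1{4c}\in(0,1).$$
Thus $W(s,t)$ is the welfare of a state. In the next lemma, parts (i) and (ii) limit the odds that a nominee can obtain. Part (iii) limits the welfare lost by electing the worse nominee.

**Lemma 2.** *For all $s,t>0$, with $p=p(s,t)$ and $W=W(s,t)$:*

*(i) $pt\le W/\sqrt3$;*

*(ii) $pt\le(c+\frac12)W-ct$;*

*(iii) if $s\ge t$, then $s-W\le c\cdot\max\{0,\ t-\theta s\}$.*

*Proof.* Let $\delta=(s-t)/t$, so that $W=t(1+p\delta)$. Then (i) and (ii) are equivalent to
$$p(\sqrt3-\delta)\le1\qquad\text{and}\qquad p(2-\kappa\delta)\le1,$$
respectively. For $\delta\ge0$, both follow from $p=1/g(\delta)$.

For $\delta<0$, let $z=(t-s)/s>-\delta$. It suffices to show that $p(2+\kappa z)\le1$. Since $p=1-1/g(z)$, this is equivalent to
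$$(g(z)-1)(1+\kappa z)\le1.$$
If $g(z)=1$, the left side is 0. If $g(z)=2-\kappa z$, it is $1-\kappa^2z^2$. If $g(z)=\sqrt3-z$, then $0\le g(z)-1\le\frac34-z$, and the left side is at most
$$(\tfrac34-z)(1+3z)\le\tfrac{169}{192}<1.$$
This proves (i) and (ii).

For (iii), let $z=\delta\ge0$. We have
$$s-W=tz\Big(1-\frac1{g(z)}\Big),\qquad c(t-\theta s)=t\Big(\frac14-\Big(c-\frac14\Big)z\Big).$$
If $g(z)=1$, then $s-W=0$. Otherwise, since $4c+3=3\sqrt3$, it suffices to show that
$$4z-(3\sqrt3z-1)\,g(z)\ge0. \tag{2}$$
This is clear when $3\sqrt3z\le1$, so assume that $3\sqrt3z>1$.

- If $g(z)=\sqrt3-z$, the left side of (2) equals $\sqrt3(\sqrt3z-1)^2\ge0$.
- If $g(z)=2-\kappa z$, then $g(z)\le2-2z$. The left side of (2) is then at least $2\big(3\sqrt3z^2-(3\sqrt3-1)z+1\big)$. The quadratic in parentheses has discriminant $28-18\sqrt3<0$, so it is positive. ∎

**Theorem 5.** *In the relative-lead model, every CCE of an egoistic game satisfies*
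$$U\le\Big(1+\frac1{\sqrt3}\Big)\,\mathbb E[SU_{i,j}].$$

*Proof.* By symmetry, assume that the best candidate is $A_{i^*}=(U-h,h)$. In a state $(i,j)$, write
$$p=p(s,t),\qquad P=p(U,t),\qquad W=SU_{i,j},\qquad R=U-W(U,t).$$
Egoism gives $h<y$, so $h<t\le U$ and $y'\le t-h$. We also have $x\le s$ and $P\ge p$. Therefore
$$\begin{aligned}
a_{i^*,j}-a_{i,j}&=P(U-h)-px-(P-p)y'\\
&\ge P(U-h)-ps-(P-p)(t-h)\\
&=P(U-t)-p(s-t)-ph\\
&=U-R-W-ph.
\end{aligned}$$
In a CCE, the left side has nonpositive expectation. Hence
$$U\le\mathbb E[W]+\mathbb E[ph+R]. \tag{3}$$
The numbers $h$ and $U$ do not depend on the state. Consider the following two cases.

**Case 1: $h\ge\theta U$.** Then $t>\theta U$ in every state. By Lemma 2(ii) and (iii),
$$ph+R\le pt+c(t-\theta U)\le(c+\tfrac12)W-(c-\tfrac14)U.$$
Substituting into (3) gives $(c+\frac34)U\le(c+\frac32)\mathbb E[W]$. Since $c+\frac34=\frac{3\sqrt3}4$, this is the claimed bound.

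**Case 2: $h<\theta U$.** By (3), it suffices to show that $ph+R\le W/\sqrt3$ in every state.

If $t\le\theta U$, then $R\le0$ by Lemma 2(iii), and $ph\le pt\le W/\sqrt3$ by Lemma 2(i).

Otherwise, $\xi:=\theta U$ lies in $[\theta t,t]$, and Lemma 2(iii) gives
$$ph+R\le p\xi+c(t-\xi).$$
For fixed $p$ and $t$, the right side is affine in $\xi$, so it suffices to bound it at the two endpoints. At $\xi=t$, it equals $pt\le W/\sqrt3$. At $\xi=\theta t$, Lemma 2(ii) bounds it by
$$\theta pt+\frac t4\le\theta\Big(c+\frac12\Big)W-\Big(c-\frac12\Big)t\le\Big(c+\frac14-\frac1{8c}\Big)W.$$
Since $c<0.55$, the last coefficient is less than $0.573<1/\sqrt3$. ∎

#### A Tight Example

The lower bound uses two instances. If a lead earns low odds, a party will not give up anything to obtain it. If it earns high odds, a party that already has it will not give up anything more.

**Theorem 6.** *Every aggregate rule has distortion at least $\rho:=1+1/\sqrt3$.*

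*Proof.* When both nominees have social utility 1, one party, say $A$, wins with probability at least $1/2$. Let $B$ have the single candidate $B_1=(1,0)$. Let $P$ be the probability that a nominee of $A$ with social utility $\rho$ beats $B_1$. Both games below are egoistic for small $\epsilon>0$.

**Case 1: $P<\sqrt3/2$.** Let $A_1=(1,0)$ and $A_2=(1/\sqrt3+\epsilon,\ 1-\epsilon)$, so that $u(A_2)=\rho$. For small $\epsilon$,
$$a_{2,1}=P\,(1/\sqrt3+\epsilon)<1/2\le a_{1,1}.$$
The only CCE is $(1,1)$. Its welfare is 1, while $U=\rho$.

**Case 2: $P\ge\sqrt3/2$.** Let $A_1=(\rho,0)$ and $A_2=(P\rho-\epsilon,\ 1-\epsilon)$. Then
$$a_{2,1}\le P\rho-\epsilon<P\rho=a_{1,1}.$$
The only CCE is $(1,1)$. Its welfare is $1+P/\sqrt3$, while $U\ge1+P\rho-2\epsilon$. Letting $\epsilon\to0$, we see that the distortion is at least
$$\frac{1+P\rho}{1+P/\sqrt3}=1+\frac1{1/P+1/\sqrt3}\ge1+\frac1{\sqrt3}.\qquad∎$$

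## 5 More than Two Parties

Following [2], let there be $k\ge2$ parties. A candidate $C$ brings utility $u_i(C)\ge0$ to camp $i$, and $u(C)=\sum_iu_i(C)$. Egoism means that each camp strictly prefers each of its own candidates to every candidate of another party. A rule maps the utility vectors of the nominees $C_1,\dots,C_k$ to a lottery $(p_1,\dots,p_k)$. CCEs and distortion are defined as before.

In a given state, let $y_i=u_i(C_i)>0$ and $M_{il}=y_i-u_i(C_l)$. Then $M_{ii}=0$, and $0<M_{il}\le y_i$ for $l\ne i$. Party $i$ has *loss* $L_i=\sum_lM_{il}p_l$ and payoff $r_i=y_i-L_i\ge0$. The welfare is $SU=\sum_ir_i$.

### 5.1 Minimax Model

The *minimax model* chooses a lottery that minimizes $\max_iL_i$, with ties broken in any fixed way. This is a linear program. For $k=2$, its solution is the stake model.

**Lemma 3.** *In every state of an egoistic game in the minimax model, and for every party $i$,*
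$$u(C_i)\le r_i+\sum_{j\ne i}y_j\le\Big(k-1+\frac1k\Big)SU.$$

*Proof.* Let $L=\max_jL_j$, which is positive by egoism. Electing $C_i$ with certainty is a feasible lottery, so
$$L_i\le L\le\max_jM_{ji}\le\sum_jM_{ji}=\sum_jy_j-u(C_i).$$
This is the first inequality.

Next, we claim that $\sum_j\max\{0,1-L/y_j\}\ge1$. Otherwise, some lottery $p'$ has $p'_j>1-L/y_j$ for every $j$. Under $p'$, each party $j$ has loss at most $(1-p'_j)y_j<L$, which contradicts the minimality of $L$.

Since $y_j\le r_j+L$ and $r_j\ge0$, the claim and the concavity of $r\mapsto r/(r+L)$ give
$$1\le\sum_j\frac{r_j}{r_j+L}\le\frac{k\cdot SU}{SU+kL}.$$
Thus $L\le\frac{k-1}kSU$, and
$$r_i+\sum_{j\ne i}y_j\le SU+(k-1)L\le\Big(k-1+\frac1k\Big)SU.\qquad∎$$

**Theorem 7.** *For egoistic games with $k$ parties, the minimax model has distortion $k-1+1/k$, and no rule has smaller distortion.*

*Proof.* Let party $i$ own the best candidate. Deviating to that candidate leaves $y_j$ unchanged for $j\ne i$. Apply the first inequality of Lemma 3 to the state after this deviation. The CCE condition then gives
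$$\mathbb E\Big[r_i+\sum_{j\ne i}y_j\Big]\ge U.$$
The second inequality of Lemma 3 now gives the upper bound.

For the lower bound, fix any rule. Give each party one candidate, worth 1 to its own camp and 0 to all others. Some party $i$ wins with probability at least $1/k$. Give it a second candidate, worth $1/k-\epsilon$ to camp $i$ and $1-\epsilon$ to every other camp. For small $\epsilon>0$, the game is egoistic and party $i$ strictly prefers its first candidate. The only CCE has welfare 1, while $U\ge k-1+1/k-k\epsilon$. ∎

### 5.2 Runoff Model

We do not claim that the minimax model has a PNE when $k\ge3$. The following rule does, and its distortion is within an additive constant of the optimum. The *runoff model* draws a pair $\{i,j\}$ of parties uniformly at random. It then applies the stake model to their nominees, with stakes $M_{ij}$ and $M_{ji}$.

**Theorem 8.** *In the runoff model, every egoistic game with $k$ parties has an exact potential, and hence a PNE. The distortion is at most*
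$$\frac{k(k-1)}{k-2/3}<k-\frac13.$$

*Proof.* Let $\Phi^{ij}$ and $w^{ij}$ be the potential and the welfare of the two-party game between $i$ and $j$, counting only these two camps. In their runoff, party $i$ receives $\Phi^{ij}-y_j$. What it receives in a runoff between two other parties does not depend on its nominee. Hence the average of $\Phi^{ij}$ over all pairs is an exact potential.

Let party 1 own the best candidate $C$. For a CCE, put
$$F=\mathbb E\sum_{j>1}w^{1j},\qquad G=\mathbb E\sum_{1<j<l}w^{jl},\qquad Y=\mathbb E\sum_{j>1}y_j.$$
Party 1 does not gain by deviating to $C$. By Lemma 1 and egoism,
$$\tfrac32F\ge\mathbb E\sum_{j>1}\Phi^{1j}\ge\sum_{j>1}\big(u_1(C)+u_j(C)\big)\ge(k-1)U-(k-2)Y. \tag{4}$$

Lemma 1 also gives $y_j\le\frac32w^{1j}$ and $y_j+y_l\le2w^{jl}$. Summing, we get $Y\le\frac32F$ and $(k-2)Y\le2G$. Substituting each of these into (4) yields
$$F\ge\tfrac23U\qquad\text{and}\qquad\tfrac32F+2G\ge(k-1)U.$$
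Hence $2(F+G)\ge(k-\frac23)U$. The camps outside a runoff receive nonnegative utility from it, so $\mathbb E[SU]\ge(F+G)/\binom k2$. The bound follows. ∎

## 6 Conclusions and Future Work

The table collects the bounds for egoistic games.

| Model | Parties | PNE guaranteed | Worst-case ratio | Distortion optimal among |
|---|---|---|---|---|
| Linear link, softmax, hardmax [1, 2] | 2 | ✓ | pure PoA $=2$ | |
| Stake | 2 | ✓ | distortion $=$ PoA $=3/2$ | all rules |
| Relative-lead | 2 | not claimed | distortion $=1+1/\sqrt3$ | aggregate rules |
| Minimax | $k$ | not claimed for $k\ge3$ | distortion $=k-1+1/k$ | all rules |
| Runoff | $k$ | ✓ | distortion $<k-1/3$ | |

With two parties, the unavoidable worst-case cost of strategic nomination is one third of the best candidate's social utility. Requiring pure equilibria, or even an exact potential, adds nothing to this cost.

We do not know whether pure equilibria are equally free for $k\ge3$, that is, whether some rule guarantees a PNE and has distortion $k-1+1/k$. We have also not determined the best PoA, as opposed to the best distortion, among continuous order-preserving aggregate rules. Theorems 4 and 5 place it between $3/2$ and $1+1/\sqrt3$.
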